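# LATTE: Limits and Trace-optimal Training of Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding tables are compressed by hashing, factorization, quantization, and by reserving rows for hot features. We ask how well any such method can perform on a given workload, and answer the question for online training against the best uncompressed table.

Fix any trace of feature lookups and gradient-norm bounds, and let $d$ be the embedding dimension. We prove that a deterministic online method with $O(M/d)$ exclusive rows, called LATTE, is within an absolute constant of the minimax regret of all $M$-bit learners **on that trace**. The competitors may know the trace in advance, encode their memory arbitrarily, and use unlimited computation. The optimal regret is thereby characterized by a paging problem.

The right importance score for a feature is the cost of learning its row again. For convex losses this is the square root of its accumulated squared gradient norms. We also prove trace optimality for logistic click prediction and for strongly convex losses. In the strongly convex case the memory is optimal even in bits.

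## 1 Introduction

### 1.1 Background and Motivation

A recommendation model trained online meets more features than it can store, and their popularity keeps changing. CAFE [1] responds by tracking gradient norms in a sketch, giving exclusive rows to the highest-scoring features, and hashing the rest. Its success raises three questions.

- **Limit.** On a given workload, how much accuracy must a memory budget cost?
- **Architecture.** Can some encoding do much better than a changing set of exclusive rows?
- **Importance.** Which features should get those rows?

A worst case over workloads says little here. If no feature repeats, every method has linear regret. We therefore seek an answer for each workload separately.

### 1.2 Limitations of Prior Art

**Analyses of particular methods.** The theory in [1] shows that a high-scoring feature is probably retained. Its convergence bound contains a deviation term that is left unbounded, so it does not relate memory to loss. Analyses of parameter sharing [2, 3] study particular encodings and do not compare them with all others.

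**Memory-bounded learning.** The memory–regret tradeoff for prediction with experts is known up to logarithmic factors [4, 5]. Those lower bounds choose the entire input. They do not say what is achievable on a prescribed access sequence.

**Caching.** Competitive paging [6, 7] treats every sequence separately. However, its competitor is another cache, and the price of a miss is given. Here the competitor is an arbitrary learner, and the price of forgetting must be derived.

### 1.3 Our Proposed Method

LATTE is a Space-Saving sketch [8] with a different score. Ignoring decay, the two scores are

$$\text{CAFE: inherited score}+\sum\|g\|,\qquad \text{LATTE: inherited score}+\sqrt{\sum\|g\|^2}.$$

The main work is the converse. A general memory state mixes features, and observing one feature may unlock stored information about another. Bits therefore cannot simply be assigned to rows. We assign them to future lookups by the chain rule. We then turn the sketch's own eviction prices into a loss distribution that is hard for every small-memory learner on the same trace.

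### 1.4 Main Contribution

- For convex losses with any number of interacting fields, we characterize the minimax regret on every trace and attain it online (Theorem 5).
- For strongly convex losses, $O(M)$ bits suffice to compete with all $M$-bit learners, provided $d$ is at least the length of a feature ID (Theorem 7).
- We prove trace optimality for a logistic model of clicks (Theorem 8).
- We derive the scaling law for Zipf workloads, and show that among power scores only the square root is trace-optimal for convex losses (Section 5).

To our knowledge, these are the first guarantees for embedding compression that hold on every trace against all learners with a given memory.

## 2 Preliminary

### 2.1 DLRM

We model the embedding layer of a deep learning recommendation model (DLRM) as follows. There are $n$ features, and embeddings lie in the unit ball $\mathbb B\subset\mathbb R^d$. Each round $t=1,\dots,T$ looks up a nonempty set of distinct features.

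Number the lookups $s=1,\dots,N$ in time order. Lookup $s$ has a feature $i_s$ and an integer weight $v_s\in[1,\Gamma]$. The rounds, features and weights form the **trace** $\tau$.

In round $t$ the learner serves $x_s\in\mathbb B$ for each lookup. It then sees a differentiable loss $\ell_t$, jointly convex in the served vectors. The losses **fit** $\tau$ if $\|\nabla_{x_s}\ell_t\|^2\le v_s$ throughout the domain. Write $g_s$ for this gradient at the served point. Regret is measured against the best uncompressed table:

$$\mathrm{Reg}=\sum_t\ell_t\big((x_s)_{s\in t}\big)-\min_{u_1,\dots,u_n\in\mathbb B}\sum_t\ell_t\big((u_{i_s})_{s\in t}\big).$$

### 2.2 Embedding Compression

**Learners.** Boundary $t$ is the end of round $t$. An **$M$-bit learner**, $M\ge1$, carries only a state $W_t\in\{0,1\}^M$ across boundary $t$, with $W_0$ fixed. It knows $\tau$ and $t$, sees each loss function in full, and has unlimited computation and a free random seed. Define

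$$R_M(\tau)=\inf_{M\text{-bit learners}}\ \sup_{\text{fixed losses fitting }\tau}\mathbb E[\mathrm{Reg}].$$

**Schedules.** A **schedule** $S$ partitions each feature's lookups into **runs** of consecutive lookups of that feature. A run whose first and last rounds are $a$ and $e$ **holds** its feature at boundaries $a,\dots,e-1$. A $k$-schedule holds at most $k$ features at every boundary.

For a monotone subadditive cost $\varphi\ge0$ on runs, let $\varphi(S)=\sum_{J\in S}\varphi(J)$, and let $\Phi_k^\varphi$ be its minimum over $k$-schedules. The main cost is

$$\rho(J)=\Big(\sum_{s\in J}v_s\Big)^{1/2},\qquad \Phi_k=\Phi_k^\rho .$$

Given prices $\lambda_1,\dots,\lambda_T\ge0$, put $\Lambda=\sum_t\lambda_t$ and

$$\mathrm{rent}(S)=\sum_t\lambda_t\cdot\#\{\text{features held by }S\text{ at boundary }t\}.$$

| Symbol | Meaning |
|---|---|
| $M$ | Bits available to a competitor |
| $m$, $b$ | LATTE's number of slots and bits per slot |
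| $R_M(\tau)$ | Minimax regret on trace $\tau$ |
| $\Phi_k$ | Cost of the best offline $k$-schedule |
| $D$ | Total importance of LATTE's runs |

## 3 LATTE Design

### 3.1 LATTE Overview

**Rationale:** Discarding a row loses the training that went into it. LATTE values a row by the regret needed to repeat that training, and keeps it until the accumulated price of its slot reaches this value.

### 3.2 The CostSketch Algorithm

**Data structure:** CostSketch has $m$ slots and a floor $L$, initially zero. A slot contains a feature ID, a row, a base, and a statistic of the run $J$ of lookups since admission. Its score is the base plus an importance $\psi(J)\ge0$, which never decreases as $J$ grows.

For convex losses we use

$$V(J)=\sum_{s\in J}\max\{1,\lceil\|g_s\|^2\rceil\},\qquad \psi(J)=\big\lfloor\sqrt{V(J)}\big\rfloor\le\rho(J).$$

**Insertion:** Each round has three steps.

1. Admit every requested feature that is absent, with base $L$.
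2. Serve the requested rows, then update them and their scores.
3. While more than $m$ features are stored, remove one of minimum score and set $L$ to that score.

**Row update:** Let $\Pi$ be projection onto $\mathbb B$. Let $[\cdot]_\delta$ round each coordinate toward zero to a multiple of $\delta/\sqrt d$. The update is $x^+=[\Pi(x-\eta g)]_\delta$. Rounding stays in $\mathbb B$ and moves a point by at most $\delta$. Hence, for every $u\in\mathbb B$,

$$\langle g,x-u\rangle\le\frac{\|x-u\|^2-\|x^+-u\|^2+4\delta}{2\eta}+\frac\eta2\|g\|^2. \tag{1}$$

For convex losses we take $\delta=1/(10N)$ and the AdaGrad-type step [9] $\eta=\sqrt{2/V(J)}$, where $J$ includes the current lookup.

### 3.3 Migration Strategy

An admitted row starts at zero, and an evicted row is discarded. Our upper bounds hold for any initial point in $\mathbb B$. One may therefore spend extra memory on a shared hash table and initialize from it, as CAFE does.

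### 3.4 Multi-level Precision

For strongly convex losses we use a variant, LATTE-ML, whose rows gain precision with use. At the $j$-th lookup of a run it takes $\eta=1/j$ and $\delta=1/j^2$.

Let $h(j)=1+\frac12+\dots+\frac1j$, and let $\Psi$ be the sum of $h(|J|)$ over the stored runs. Step 3 is replaced by one rule: if $\Psi>128M/d$, discard all rows.

### 3.5 Theoretical Analysis

#### 3.5.1 Accuracy of CostSketch

Let $D$ be the sum of the final values $\psi(J)$ over all runs of the sketch. Let $L_t$ be the floor at boundary $t$, and set $\lambda_t=L_t-L_{t-1}$. Stored scores are never below the floor, so $\lambda_t\ge0$.

The first lemma adapts the rent accounting of Landlord [7] to costs that grow during a run.

**Lemma 1.** Suppose $\psi\le\varphi$, with $\varphi$ monotone and subadditive. Then $m\Lambda\le D$, and every schedule $S$ satisfies

$$D\le2\varphi(S)+\mathrm{rent}(S).$$

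In particular, $D\le4\Phi_k^\varphi$ when $m\ge2k$.

*Proof.* If a run $J$ is admitted in round $a$ and is still stored at boundary $e$, then $L_{a-1}+\psi(J)\ge L_e$. So the prices of the boundaries at which it is stored sum to at most $\psi(J)$. Exactly $m$ runs are stored at any boundary with $\lambda_t>0$. This gives $m\Lambda\le D$.

Call a sketch run $J$ *covered* if $J$ and the next lookup of its feature lie in one run of $S$. Suppose $J$ is covered, starts in round $a$, and that next lookup is in round $a'$. Since $J$ was evicted before round $a'$,

$$\psi(J)\le\lambda_a+\dots+\lambda_{a'-1}.$$

The schedule $S$ holds the feature at all these boundaries, and different runs of one feature give disjoint ranges. Covered runs thus contribute at most $\mathrm{rent}(S)$.

For an uncovered $J$, bound $\psi(J)$ by the sum of $\varphi(J')$ over the runs $J'\in S$ that meet it. Each $J'$ meets at most two uncovered runs, because such a run must contain the first or last lookup of $J'$. Uncovered runs thus contribute at most $2\varphi(S)$.

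Finally, a $k$-schedule has rent at most $k\Lambda\le D/2$ when $m\ge2k$. ∎

**Lemma 2.** For convex losses, LATTE has $\mathrm{Reg}\le6D$.

*Proof.* By convexity, it suffices to bound $\sum_s\langle g_s,x_s-u_{i_s}\rangle$. Sum (1) over a run with final statistic $V$.

The step sizes decrease and $\mathbb B$ has diameter 2, so the distance terms give at most $\sqrt{2V}$. The gradient terms give at most $\sqrt{2V}$, using $\sum_j (V_j-V_{j-1})/\sqrt{V_j}\le2\sqrt V$. Rounding gives at most $\delta N\sqrt{2V}$. The total is at most $3\sqrt V\le6\lfloor\sqrt V\rfloor$. ∎

#### 3.5.2 Optimality on Every Trace

In each lower bound we draw the data at random and fix the learner's seed. Averaging over seeds then gives the minimax bound. Information is measured in nats.

Let the learner's input consist of observations $Z_1,Z_2,\dots$. For an observation $s$ after boundary $t$, write $Z_{t,s}$ for all observations after that boundary and before $s$. Define

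$$Y(t,s)=I(Z_s;W_t\mid Z_{t,s})\ge0.$$

**Lemma 3.** For every $t$ we have $\sum_{s\text{ after }t}Y(t,s)\le M\ln2$. Also $Y(0,s)=0$. The state entering the round of $s$ is a function of $(W_t,Z_{t,s})$.

*Proof.* By the chain rule, the sum is the information between $W_t$ and all later observations, which is at most $H(W_t)$. The state $W_0$ is constant. The last claim follows by simulating the learner from boundary $t$. ∎

The next lemma is the core of the paper. It turns any sequence of prices into a hard distribution.

**Lemma 4.** For every trace and all prices $\lambda_t\ge0$, there are a number $A$ and a schedule $S$ such that

$$\rho(S)\le\sqrt2A,\qquad \mathrm{rent}(S)\le A,\qquad R_M(\tau)\ge\frac A9-\frac{3\ln2\cdot M\Lambda}{d}.$$

*Proof.*

**Step 1: blocks.** Partition each feature's lookups into blocks, working backward in time. Its last lookup forms a block. Write $f(K)$ for the first round of a block $K$.

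Suppose $K$ has been formed and earlier lookups remain. Its predecessor $K^-$ is the shortest nonempty stretch of the feature's lookups that ends just before $K$ and satisfies

$$\sum_{t=f(K^-)}^{f(K)-1}\lambda_t\ge\rho(K). \tag{2}$$

If such a stretch exists, call $K$ *priced*, and give it the window $\omega(K)=\{f(K^-),\dots,f(K)-1\}$. Otherwise let $K^-$ contain all the remaining lookups. Every unpriced block has window $\{0\}$. This includes the earliest block, for which $K^-=\emptyset$.

We will use the following property. For $t\in\omega(K)$, all of $K$ comes after boundary $t$, and every lookup of this feature between that boundary and $K$ lies in $K^-$.

Let $A=\sum_K\rho(K)$, summed over the blocks of all features.

**Step 2: the schedule.** Split each block into its first lookup and the rest. By Cauchy–Schwarz, the resulting schedule has $\rho(S)\le\sqrt2A$.

Single lookups pay no rent. The rest of $K^-$, if nonempty, is a stretch that fails (2), so its rent is less than $\rho(K)$. Therefore $\mathrm{rent}(S)\le A$.

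**Step 3: the losses.** Put $\varepsilon=1/3$. For $s\in K$ let $\varepsilon_s=\varepsilon\sqrt{v_s}/\rho(K)$, so that $\sum_{s\in K}\varepsilon_s^2=\varepsilon^2$.

Draw independent uniform vectors $\theta_i\in\{\pm1\}^d$. Given these, draw independent $Z_s\in\{\pm1\}^d$ with independent coordinates and mean $\varepsilon_s\theta_{i_s}$. The losses

$$\ell_t=-\sum_{s\in t}\sqrt{v_s/d}\,\langle Z_s,x_s\rangle$$

fit $\tau$. Call negative loss *gain*. The table $u_i=\theta_i/\sqrt d$ has expected gain $\varepsilon\rho(K)$ on block $K$.

**Step 4: recent observations reveal little.** A sign with mean $\nu$ has entropy $\ln2-\Delta(\nu)$, where $\Delta(\nu)=\sum_{j\ge1}\nu^{2j}/(2j(2j-1))$. Consequently

$$\nu^2/2\le\Delta(\nu)\le\nu^2\ln2. \tag{3}$$

Fix $s\in K$, $t\in\omega(K)$, and one coordinate $\theta$ of $\theta_{i_s}$. Let $O$ be the corresponding coordinates of the observations of feature $i_s$ in $Z_{t,s}$. Let $q_s$ be the sum of $\varepsilon_r^2$ over those observations.

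They are independent given $\theta$, so (3) gives $I(\theta;O)\le q_s\ln2$. By (3) again, $\mathbb E(\mathbb E[\theta\mid O])^2\le2q_s\ln2$. The corresponding coordinate of $Z_s$ has conditional mean $\varepsilon_s\mathbb E[\theta\mid O]$. Its information with $O$ is therefore at most $2(\ln2)^2\varepsilon_s^2q_s\le\varepsilon_s^2q_s$.

Different features and coordinates are independent. By Step 1, $q_s$ involves only $K^-$ and the part of $K$ before $s$. Hence

$$\sum_{s\in K}I(Z_s;Z_{t,s})\le d\sum_{s\in K}\varepsilon_s^2q_s\le\tfrac32d\varepsilon^4. \tag{4}$$

**Step 5: gain requires memory.** Let $\nu_s=\mathbb E[Z_s\mid W_t,Z_{t,s}]$. By Lemma 3, $x_s$ is determined by the conditioning variables, so

$$\mathbb E\langle Z_s,x_s\rangle\le\big(\mathbb E\|\nu_s\|^2\big)^{1/2}.$$

The vector $Z_s$ is marginally uniform. Subadditivity of entropy and (3) give

$$\mathbb E\|\nu_s\|^2\le2I(Z_s;W_t,Z_{t,s})=2I(Z_s;Z_{t,s})+2Y(t,s).$$

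Put $Y(t,K)=\sum_{s\in K}Y(t,s)$. By Cauchy–Schwarz, (4), and $\sqrt a\le\varepsilon/2+a/(2\varepsilon)$, the learner's expected gain on $K$ is at most

$$\rho(K)\sqrt{3\varepsilon^4+\frac{2Y(t,K)}d}\le\rho(K)\Big(\frac29+\frac{3Y(t,K)}d\Big).$$

This holds for every $t\in\omega(K)$. Comparing with Step 3,

$$\mathbb E[\mathrm{Reg}]\ge\frac A9-\frac3d\sum_K\rho(K)\min_{t\in\omega(K)}Y(t,K).$$

Unpriced blocks contribute zero to the last sum. By (2) and Lemma 3, priced blocks contribute at most

$$\sum_{K\text{ priced}}\ \sum_{t\in\omega(K)}\lambda_tY(t,K)\le\Lambda M\ln2.\qquad∎$$

**Theorem 5 (trace optimality).** For every trace $\tau$ and every $m\ge128M/d$, LATTE with $m$ slots satisfies

$$\mathrm{Reg}\le600\,R_M(\tau)$$

on every loss sequence that fits $\tau$. Moreover, if a slot takes $b$ bits, then

$$\frac1{200}\,\Phi_{\lceil128M/d\rceil}\ \le\ R_M(\tau)\ \le\ 24\,\Phi_{\lfloor M/(2b)\rfloor},$$

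where the upper bound assumes $M\ge2b$.

*Proof.* Run LATTE on the given losses, and apply Lemma 4 to the prices it produces. Lemma 1 gives $D\le2\sqrt2A+A\le4A$ and $\Lambda\le D/m$. Therefore

$$R_M(\tau)\ge\Big(\frac1{36}-\frac{3\ln2}{128}\Big)D\ge\frac D{100}. \tag{5}$$

Lemma 2 now proves the first claim.

Next run LATTE on linear losses with $\|g_s\|^2=v_s$. Its runs form an $m$-schedule of cost at most $2D$, so (5) gives the lower bound. For the upper bound, use $2k$ slots with $k=\lfloor M/(2b)\rfloor$. Lemmas 1 and 2 give $\mathrm{Reg}\le24\Phi_k$. ∎

**Discussion:** LATTE is deterministic, so the guarantee also holds for adaptively chosen losses. Inequality (5) gives a certificate that can be computed during training: no method with $md/128$ bits can guarantee regret below $D/100$ on the observed trace.

The bucket layout of CAFE's HotSketch can be retained.

**Corollary 6.** Let $0<\beta<1$, $k=\lceil128M/d\rceil$, $c=2\lceil\log_2(6kT/\beta)\rceil$ and $w=\lceil12k/c\rceil$. Hash features into $w$ buckets with a uniform $(c/2)$-wise independent function. Run a separate $c$-slot CostSketch in each bucket. For each fixed $\tau$, with probability at least $1-\beta$, we have $\mathrm{Reg}\le4800R_M(\tau)$ for all fitting losses.

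*Proof.* Fix an optimal $k$-schedule and put $a=c/2$. At a given boundary, a given bucket receives at least $a$ held features with probability at most $(ek/(aw))^a\le2^{-a}$. There are $wT\le6kT$ such events. So, with probability at least $1-\beta$, the schedule restricts to an $a$-schedule in every bucket. Lemma 1 in each bucket and Lemma 2 give $\mathrm{Reg}\le24\Phi_k$. Apply Theorem 5. ∎

#### 3.5.3 Optimality in Bits under Strong Convexity

We use the van Trees inequality [10] in the following form. Suppose a scalar parameter has density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$. Suppose the data have a smooth positive likelihood with Fisher information at most $\mathcal I$. Then every estimator has mean squared error at least

$$1/(\mathcal I+\pi^2/a^2). \tag{6}$$

We call this density the *cosine prior of radius $a$*.

Ignore the weights and fix $G\ge2$. Define $R_M^{\rm sc}(\tau)$ as before, but for 1-strongly convex losses with $\|\nabla_{x_s}\ell_t\|\le G$.

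**Theorem 7.** LATTE-ML uses $O(M(1+\log n/d))$ bits. On every trace it satisfies $\mathrm{Reg}\le900G^2R_M^{\rm sc}(\tau)$.

*Proof.*

**Memory.** After $j$ lookups, a row is specified by an integer vector of $\ell_1$-norm at most $dj^2$. By concavity of the logarithm, self-delimiting codes for this vector and for $j$ take $O(d\log(2+j^2))=O(d\,h(j))$ bits. At each boundary $\Psi\le128M/d$, and this also bounds the number of stored IDs.

**Upper bound.** Strong convexity lets us subtract $\frac12\|x_s-u_{i_s}\|^2$ from each linearized term. With $\eta=1/j$ and $\delta=1/j^2$, (1) then telescopes. A run $J$ contributes at most $(2+G^2/2)h(|J|)\le G^2h(|J|)$.

The flushes divide time into phases. If phase $p$ ends with value $\Psi_p$, then $\mathrm{Reg}\le G^2\sum_p\Psi_p$. The phases depend only on $\tau$.

**Lower bound.** Draw all coordinates of all $\theta_i$ independently from the cosine prior of radius $1/2$. Given these, let the $Z_s$ be independent vectors of independent signs with mean $\theta_{i_s}$. Use the losses

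$$\ell_t=\tfrac12\sum_{s\in t}\|x_s-Z_s/\sqrt d\|^2 .$$

Their block gradients have norm at most 2. The expected regret is at least $\sum_sr_s$, where $r_s=\frac12\mathbb E\|x_s-\theta_{i_s}/\sqrt d\|^2$.

Consider a phase beginning after boundary $t$. Let $s$ be the $j$-th lookup of its feature in that phase. One sign carries Fisher information at most $4/3$. By (6), estimating a coordinate of $\theta_{i_s}$ from $Z_{t,s}$ has mean squared error at least $1/(40j)$. Pinsker's inequality and independence of the coordinates give

$$H(Z_s\mid Z_{t,s})-H(Z_s\mid\theta)\ge\frac d{80j}.$$

Now predict $Z_s$ by independent signs whose means are the coordinates of $\sqrt d\,x_s$, clipped to $[-\frac12,\frac12]$. Bounding KL divergence by $\chi^2$ divergence gives

$$H(Z_s\mid W_t,Z_{t,s})-H(Z_s\mid\theta)\le\frac{8d}3r_s .$$

Subtract the second inequality from the first, sum over the phase, and apply Lemma 3:

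$$\sum_{s\in p}r_s\ge\frac3{640}\Big(\Psi_p-\frac{80\ln2\cdot M}d\Big).$$

For the first phase the memory term is absent. Thus the sum is at least $3\Psi_p/1280$ for the first phase and for every phase ending in a flush. Any remaining final phase has smaller $\Psi_p$ than its predecessor. Hence $R_M^{\rm sc}(\tau)\ge\frac3{2560}\sum_p\Psi_p$. ∎

#### 3.5.4 Optimality for Click Prediction

We now replace adversarial losses by random clicks. Each round has at most $F$ lookups, and weights are ignored. Lookup $s$ comes with an independent uniform context $\xi_s\in\{\pm1\}^d$. For an unknown table in $\mathbb B^n$, the label $y_t\in\{0,1\}$ equals 1 with probability

$$\sigma\Big(\sum_{s\in t}\langle u_{i_s},\xi_s\rangle\Big),\qquad \sigma(a)=\frac1{1+e^{-a}}.$$

A learner sees the contexts, announces any probability, and then sees the label. Let $R_M^{\rm clk}(\tau)$ be the minimax expected excess log-loss of $M$-bit learners over the true table.

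Put $\mu=\sigma'(5\sqrt F)/2$, and define

$$e_j=\frac d{d+j-1},\qquad\kappa(q)=\sum_{j\le q}e_j .$$

Then $\kappa(q)\le q$ always, and $\kappa(q)\ge q/2$ for $q\le d$. LATTE predicts with its own rows in the logistic formula. It uses $\psi(J)=\lfloor\kappa(|J|)\rfloor$, $\delta=(N+d)^{-2}$, and step $1/(\mu(d+j))$ at the $j$-th lookup of a run.

**Theorem 8.** There is a constant $C_F$, depending only on $F$, with the following property. For every trace and every true table, LATTE with $m\ge2\lceil C_FM/d\rceil$ slots has expected excess log-loss at most $C_FR_M^{\rm clk}(\tau)$.

*Proof.* Let $X$ and $U$ each concatenate one vector of $\mathbb B$ per lookup of a round. Write $\sigma_X(\xi)=\sigma(\langle X,\xi\rangle)$.

By Chebyshev's inequality, both logits have magnitude at most $5\sqrt F$, except on an event of probability at most $2/25$. Since $\mathbb E\langle X-U,\xi\rangle^4\le3\|X-U\|^4$, that event carries less than half of $\mathbb E\langle X-U,\xi\rangle^2$. Hence

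$$\mathbb E\big[(\sigma_X-\sigma_U)\langle X-U,\xi\rangle\big]\ge\mu\|X-U\|^2,\qquad\|\sigma_X-\sigma_U\|_{L^2}\ge\mu\|X-U\|, \tag{7}$$

where the second inequality follows from the first by Cauchy–Schwarz.

**Upper bound.** Let $a_s=\mathbb E\|x_s-u_{i_s}\|^2$. Since $\sigma'\le1/4$, the expected excess loss is at most $\frac18\sum_sa_s$. The gradient $g_s=(\sigma_X-y_t)\xi_s$ has $\|g_s\|^2\le d$. By (7),

$$\frac\mu2\sum_sa_s\le\sum_s\Big(\mathbb E\langle g_s,x_s-u_{i_s}\rangle-\frac\mu2a_s\Big).$$

The runs depend only on $\tau$. Each term on the right is at most $\mathbb E|\langle\xi_s,x_s-u_{i_s}\rangle|\le2$. So a run of length $q<d$ contributes at most $4\kappa(q)$. For $q\ge d$, telescoping (1) bounds its contribution by

$$2\mu d+\sum_{j\le q}\Big(\frac d{2\mu(d+j)}+2\delta\mu(d+j)\Big)=O_F(\kappa(q)).$$

The excess loss is thus $O_F(D)$. By Lemma 1, it is $O_F(\Phi_k^\kappa)$ when $m\ge2k$.

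**Lower bound: information.** Draw all table coordinates independently from the cosine prior of radius $1/\sqrt d$. An observation is now one round's contexts and label. Let $r_{t'}\ge0$ be a given learner's expected excess loss in round $t'$.

Suppose round $t'$ contains the $j$-th lookup of feature $i$ after boundary $t$. Let $U$ concatenate that round's true rows. Let $p(\xi)$ be the conditional click probability given $Z_{t,t'}$ and the context. Choose $\widehat U$ in the product of balls to minimize $\|p-\sigma_{\widehat U}\|_{L^2}$. By Pinsker's inequality, the triangle inequality and (7), the expected excess loss of $p$ is at least

$$2\,\mathbb E\|p-\sigma_U\|_{L^2}^2\ge\frac{\mu^2}2\mathbb E\|\widehat U-U\|^2\ge\frac{\mu^2}2\cdot\frac d{\pi^2d+(j-1)/4}\ge c_0e_j,$$

where $c_0=\mu^2/20$. The second inequality applies (6) to each coordinate of $u_i$, conditioning on all other coordinates. Only $j-1$ rounds carry Fisher information about that coordinate, at most $1/4$ each.

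With $W_t$ also given, the best predictor has excess loss at most $r_{t'}$. Hence $Y(t,t')\ge(c_0e_j-r_{t'})^+$.

Let $t_1<t_2<\cdots$ be the rounds after boundary $t$ that contain $i$, and define

$$o(t,i)=\sum_j(c_0e_j-r_{t_j})^+ .$$

Lemma 3 gives $\sum_io(t,i)\le FM$ and $o(0,i)=0$.

**Lower bound: the schedule.** The value $o(t,i)$ is constant over the boundaries between two consecutive lookups of $i$. Join those lookups in a run exactly when it exceeds $c_0\kappa(d)/2$. This gives a $k$-schedule with $k=\lceil4FM/(c_0d)\rceil$.

Starting at the beginning of any run, the next $q$ lookups of its feature, if they exist, lie in rounds of total excess loss at least

$$c_0\kappa(q)-c_0\kappa(d)/2. \tag{8}$$

Let $r(i)$ be the total excess loss of the rounds containing $i$. By (8), runs of length at least $d$ cost at most $2r(i)/c_0$ in total.

For shorter runs, open a window of $d$ lookups at the start of the first such run. Repeat at the first short run that starts after this window, and so on. The windows are disjoint.

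The short runs starting in a full window cost at most $2d$, and by (8) the window has excess loss at least $c_0d/4$. These runs cost at most $8r(i)/c_0$ in total.

At most one window is truncated, to some $q<d$ lookups, and its runs cost at most $q$. Since $o(0,i)=0$, we have $r(i)\ge c_0\kappa(q)\ge c_0q/2$.

Feature $i$ therefore costs at most $12r(i)/c_0$. Summing over features gives $\Phi_k^\kappa\le(12F/c_0)R_M^{\rm clk}(\tau)$. ∎

**Discussion:** For clicks, importance grows linearly for about $d$ lookups and logarithmically afterwards. Frequency is thus the right score for lightly trained rows, and it should saturate for well-trained ones.

## 4 Implementation

A search tree on IDs and a heap on scores give amortized $O(d+\log m)$ arithmetic operations per lookup. All scores are integers. A slot, including its share of the floor, needs

$$b=O\big(d\log(2dN)+\log(n\Gamma)\big)\ \text{bits}.$$

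Memory is counted at boundaries, as it is for the competitor. Within a round, LATTE also holds the requested rows. It needs an upper bound on $N$ for rounding and does not need the weights or future lookups.

## 5 Results on Model Workloads

We report no experiments. Both results below concern convex losses, unit weights, and one lookup per round.

### 5.1 Skewed Feature Distributions

**Corollary 9.** Draw the features independently with probabilities $p_1\ge p_2\ge\cdots$, and put $P_k=\sum_{i>k}p_i$. Then

$$\mathbb E_\tau R_M(\tau)\ge\frac{T\,P_{\lceil128M/d\rceil}}{100}.$$

LATTE with $2k$ slots has expected regret at most $24\big(TP_k+\sum_{i\le k}\sqrt{Tp_i}\big)$.

*Proof.* With $m$ slots, each lookup starts a run with conditional probability at least $P_m$. Each run adds at least 1 to $D$, so (5) gives the lower bound. For the upper bound, compare with the schedule that gives each of the top $k$ features one run and makes every other lookup a singleton. Then apply Jensen's inequality. ∎

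For a fixed Zipf exponent $z>1$ and $n\ge2k$, we have $P_k=\Theta(k^{1-z})$. The long-run regret per sample therefore scales as $(M/d)^{1-z}$, up to the word-length factor in memory.

### 5.2 Choice of Importance Score

**Proposition 10.** Run CostSketch with $m$ slots and $\psi(J)=|J|^\alpha$, where $\alpha\in[0,1]$ and $\alpha\ne1/2$. Train each row by any rule that uses only the gradients of its current run. For every integer $Q\ge1$, there is a trace of length $O(mQ^2)$ on which the worst-case expected regret is $\Omega(Q^{|\alpha-1/2|}/m)$ times that of LATTE with two slots.

*Proof.* The runs depend only on the trace. Use them as the blocks in Steps 3–5 of Lemma 4, conditioning only on earlier observations in the same block. The memory term disappears, so the expected regret is at least $\frac19\sum_J\sqrt{|J|}$. LATTE with two slots has regret at most $24\Phi_1$.

For $\alpha>1/2$, request $m$ features in successive bursts of $Q$ lookups. Then request a new feature $\lceil Q^\alpha\rceil-1$ times. Its $j$-th lookup has score $j<Q^\alpha$ and is evicted at once. Thus $\sum_J\sqrt{|J|}\ge Q^\alpha$, while $\Phi_1\le(m+1)\sqrt Q$.

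For $\alpha<1/2$, repeat the following $Q$ times: request one fixed feature $Q$ times, then request $(m+1)(\lfloor Q^\alpha\rfloor+1)$ fresh features. Any $m+1$ fresh features raise the floor by at least 1. The fixed feature is therefore evicted between bursts. Thus $\sum_J\sqrt{|J|}\ge Q^{3/2}$, while $\Phi_1=O(mQ^{1+\alpha})$. ∎

Here $\alpha=1$ is the sum of gradient norms. The proposition concerns that score alone and does not model CAFE's decay or shared table.

## 6 Related Work

### 6.1 Embedding Compression

CAFE [1] and AdaEmbed [11] supply the architecture studied here, in which exclusive rows are reassigned during training. Desai and Shrivastava [2] prove strong compression for tables with small operator norm. Our comparators have arbitrary bounded rows, so the results are compatible. Varying precision across features also appears in [12].

Srinivas et al. [4] and Peng and Rubinstein [5] establish the $\widetilde\Theta(\sqrt{nT/M})$ tradeoff for $n$ experts, and [5] proposes structured instances as a further direction. Our bounds are specific to each access sequence and lose only a constant in regret.

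Lemma 3 is a form of the known principle that memory bounds predictive information [13]. Fixing the structure of an instance and taking the worst case over its values follows the idea of universal optimality [14].

### 6.2 Sketching Algorithm

Score inheritance comes from Space-Saving [8], and rent comes from Landlord [7]. Comparison with a smaller offline cache is due to Sleator and Tarjan [6]. LATTE-ML is a weighted form of the classical flush-when-full rule. Our new ingredient is the converse, which shows that paging costs also bind learners that keep no cache.

## 7 Conclusion

On every trace, online embedding compression reduces to paging with relearning costs. A sketch with the appropriate score matches every $M$-bit learner up to a constant in regret, using $O(M/d)$ rows.

The results have four limits. They are minimax over tables with bounded rows, so extra structure in a table may allow better compression. Theorems 5 and 8 leave a word-length factor between rows and bits. The constants are not optimized. Finally, nonconvex networks are not covered.
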